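\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Int}{{\cap}}
\newcommand{\Union}{{\uplus}}
\newcommand{\langd}{\ensuremath{\mathcal{L}^{\cap}}}
\newcommand{\langcd}{\ensuremath{\mathcal{L}^{\cap\uplus}}}
\newcommand{\Ld}{\ensuremath{\mathrm{L}^{\cap}_{n,k}}}
\newcommand{\Lcd}{\ensuremath{\mathrm{L}^{\cap\uplus}_{n,k}}}
\newcommand{\axd}{\ensuremath{\mathbf{S5}^{\cap}}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\Ev}{\mathsf{E}}
\newcommand{\Rt}{\mathsf{Rt}\,}
\newcommand{\Up}{\mathsf{Up}\,}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{A Platonic threshold for modal logics with intersection above S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
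The standard modal logics between K and S5 have short complete axiomatizations when extended with intersection (distributed knowledge) and transitive closure of union (common knowledge). We determine what happens above S5. Every consistent proper normal extension of S5 bounds the size of the equivalence classes by some number $k$. Fix such an extension and a finite number $n$ of agents who all obey it, with modalities for all nonempty groups. We show that the logic with intersection is finitely axiomatizable if and only if $(n-2)(k-2)<4$, the inequality that singles out the Platonic solids. Under the same condition the logic with both kinds of group modality is decidable in exponential time. When the inequality fails, that logic is not recursively axiomatizable: it is $\Pi^0_2$-complete for three agents and $\Pi^1_1$-complete for more. The positive results replace unraveling by universal covers of two-dimensional complexes, which turn out to be treelike when the inequality holds.
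\end{abstract}

\section{Introduction}

In epistemic logic, distributed knowledge is interpreted by the intersection of the agents' relations, and common knowledge by the transitive closure of their union \cite{FHMV}. W\'ang and {\AA}gotnes \cite{WA} give uniform completeness proofs for K, D, T, B, S4 and S5 extended with these modalities. In each case a few axiom schemes, which they call the \emph{characterization of intersection}, account for the first operation, and a few more for the second. Their list ends at S5. We ask what happens above it.

By a theorem of Scroggs \cite{Scroggs}, the consistent proper normal extensions of S5 are the logics $\mathrm{S5}\oplus\Alt_k$, $k\geq1$, of equivalence relations whose classes have at most $k$ elements. They describe agents who are never uncertain between more than $k$ states. Each is canonical and is the logic of a single finite frame. Without group modalities, their multi-agent versions are finitely axiomatizable and decidable \cite{KW}.

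Completeness proofs for intersection usually start from a \emph{pseudo model}, in which the relation of a group may be smaller than the intersection of the relations of its members. They then pass to a tree of paths, or, as in \cite{WA}, build that tree directly. This makes the classes infinite, so it is not available here. The obstacle is geometric. Think of a class with $k$ states as a $k$-gon. Intersection lets a formula say that two polygons share a side, and the bound $k$ forces a walk around a polygon to close up. Formulas can therefore describe surfaces with up to $n$ polygons at a vertex, where $n$ is the number of agents.

We show that the curvature of these surfaces determines the behavior of the logics. Write \Ld\ for the logic with intersection, and \Lcd\ for the logic with both kinds of group modality. For all fixed $n,k\geq1$ we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
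\begin{tabular}{l@{\qquad}l@{\qquad}l}
 & \Ld & \Lcd\\ \hline
$(n-2)(k-2)<4$ & finitely axiomatizable & in \textsc{ExpTime}\\
$(n-2)(k-2)\geq4$, $n=3$ & not finitely axiomatizable & $\Pi^0_2$-complete\\
$(n-2)(k-2)\geq4$, $n\geq4$ & not finitely axiomatizable & $\Pi^1_1$-complete
\end{tabular}
\end{center}
For $n,k\geq3$, the first line applies exactly when some Platonic solid has $n$ regular $k$-gons at each vertex. For example, with at most three states per class, intersection has a finite characterization for five agents and none for six. The finite axiomatizations are strongly complete. We obtain them through a compactness argument and do not list their axioms.

The closest earlier results that we know of are undecidability theorems. Horrocks, Sattler and Tobies \cite{HST} close the squares of a grid by number restrictions on four transitive roles with common subroles, and our encoding for $n=k=4$ adapts their idea. Kazakov, Sattler and Zolin \cite{KSZ} reduce the number of roles and identify decidable role hierarchies. Kiero\'nski and Otto \cite{KO} prove two-variable logic with three equivalence relations undecidable. These results concern other languages, and give neither the threshold nor the results on finite axiomatizability. General completeness theorems for transitive closure, under a filtration hypothesis, are proved in \cite{KShZ}. The representation of frames by simplicial complexes is from \cite{GLR}, its extension to pseudo frames is from \cite{GKLR}, and covering spaces are related to bisimulations in \cite{DGLLR}. It is shown in \cite{GKLR} that being a simplicial complex requires no extra axiom when class sizes are unbounded. We find that under a bound it may require infinitely many.

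Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:d} treats the logics with intersection only, and Section~\ref{sec:cd} adds transitive closure of union. Section~\ref{sec:con} collects some consequences and remaining questions.

\section{Preliminaries}
\label{sec:pre}

Fix $n,k\geq1$ and a set $A$ of $n$ agents. We call $(n,k)$ \emph{spherical} if $(n-2)(k-2)<4$. An \emph{index} is a nonempty subset of $A$.

\begin{definition}[languages]
The language \langcd\ is given by
\[\phi::=p\mid\neg\phi\mid(\phi\ra\phi)\mid\Int_I\phi\mid\Union_I\phi,\]
where $p$ ranges over countably many variables and $I$ over indices. The language \langd\ omits the operators $\Union_I$. We write $\Box_i$ for $\Int_{\{i\}}$, $\Diamond_I$ for $\neg\Int_I\neg$, and $\Ev\phi$ for $\bigwedge_{i\in A}\Box_i\phi$.
\end{definition}

In subscripts we abbreviate $\{i\}$ to $i$ and $\{i,j\}$ to $ij$.

\begin{definition}[frames]
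A \emph{pseudo frame} is a nonempty set of states with an equivalence relation $R_I$ for each index $I$, such that $R_J\subseteq R_I$ whenever $I\subseteq J$, and every class of every $R_i$ has at most $k$ elements. It is a \emph{frame} if $R_I=\bigcap_{i\in I}R_i$ for all $I$.
\end{definition}

Given a valuation, $\Int_I$ is interpreted as the box of $R_I$, and $\Union_I$ as the box of the transitive closure of $\bigcup_{i\in I}R_i$. Unless stated otherwise, models, validity and satisfiability refer to frames. The logics \Ld\ and \Lcd\ consist of the valid formulas of \langd\ and \langcd.

Distances and components are taken in the graph $\bigcup_iR_i$, and $B_r(x)$ is the ball of radius $r$ around $x$. Thus $\Ev^r\phi$ holds at $x$ iff $\phi$ holds throughout $B_r(x)$. The truth at $x$ of an \langd-formula of modal depth at most $r$ depends only on $B_r(x)$. A pseudo frame $G$ \emph{covers} $F$ if there is a surjection $f:G\to F$ with
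\begin{equation}\label{eq:mor}
f[R_I(h)]=R_I(f(h))\quad\text{for all indices }I
\end{equation}
at every state $h$. Such a map preserves the truth of all formulas when a valuation is pulled back along it.

The system \axd\ consists of the S5 axioms and rules for every $\Int_I$, together with $\Int_I\phi\ra\Int_J\phi$ for $I\subseteq J$. It is sound for pseudo frames. We write $\axd\oplus\Gamma$ for its extension by all substitution instances of the formulas in $\Gamma$, and say that $\Gamma$ \emph{axiomatizes} the set of theorems of this system. The formula $\Alt_k$ for agent $i$ is $\bigvee_{j=0}^{k}\Box_i(\bigwedge_{l<j}p_l\ra p_j)$. For canonical models see \cite{BdRV}.

\begin{definition}[complexes]
A \emph{complex} consists of vertices, edges with two distinct endpoints, and triangles attached along cycles of three edges. A \emph{bigon} is a pair of distinct edges with the same endpoints. The complex is \emph{simplicial} if its cells are determined by their vertices. The \emph{link} $\lk(v)$ of a vertex $v$ is the multigraph that has a \emph{node} for each edge at $v$ and an \emph{arc} for each triangle at $v$, joining its two sides at $v$. A complex is \emph{thin} if every link is a simple graph with at most five arcs.
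\end{definition}

A thin complex without bigons is simplicial. Universal covers are taken componentwise. They have the same links as the original complex.

We use two standard facts. The first is van Kampen's lemma (see \cite[Sect.~2]{MW}). A null-homotopic closed edge path in $X$ is the boundary of a \emph{diagram}, that is, a finite contractible planar complex with a cell-preserving map to $X$. If the path can be contracted by crossing $a$ triangles, it has a diagram with at most $a$ triangles. In a diagram with the least possible number of triangles, two triangles that share an edge have different images.

The second is \emph{monodromy}. Suppose that objects attached to the vertices of a simply connected polygonal complex can be transported uniquely along edges, and that transport along an edge and back, or around a face, is the identity. Then any object at one vertex extends to a choice of objects at all vertices that is compatible with every edge. For a finite complex, the argument uses only paths of length bounded in terms of that complex.

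\section{Logics over \langd}
\label{sec:d}

Finitely many axioms can ensure that the canonical pseudo frame is locally the image of a frame. We show that for spherical pairs this local property implies the global one, and then that for all other pairs no finite set of axioms suffices.

\begin{definition}[charts]
An \emph{$r$-chart} at a state $x$ of a pseudo frame $F$ consists of a frame $G$, a state $g$ of $G$, and a map $f:B_r(g)\to F$ such that $f(g)=x$ and \eqref{eq:mor} holds for all $h\in B_{r-1}(g)$. We call $F$ \emph{$r$-realizable} if it has an $r$-chart at every state.
\end{definition}

Every frame is $r$-realizable for every $r\geq1$. The next lemma uses the familiar device of Jankov--Fine formulas \cite{BdRV}.

\begin{lemma}[canonicity]\label{lem:can}
For every $r\geq1$ there is a finite $\Gamma_r\subseteq\Ld$ such that the canonical model of $\axd\oplus\Gamma_r$ is based on an $r$-realizable pseudo frame.
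\end{lemma}
\begin{proof}
Let $N$ bound the size of balls of radius $r$ in pseudo frames. Up to equivalence in \axd\ there are finitely many formulas of depth at most $r$ in $N$ given variables. Let $\Gamma_r$ contain representatives of the valid ones, and $\Alt_k$ for every agent. The canonical model is then based on a pseudo frame $F$.

Given $x\in F$, take a variable $p_y$ for each $y\in B_r(x)$. Let $\chi$ be the conjunction of $p_x$, the formulas $\Ev^r\neg(p_y\wedge p_z)$ for $y\neq z$, and the formulas
\[\Ev^{r-1}\Big(p_y\ra\bigwedge_{z\in R_I(y)}\Diamond_Ip_z\ \wedge\ \Int_I\bigvee_{z\in R_I(y)}p_z\Big)\]
for all $y\in B_{r-1}(x)$ and all $I$. Choose pairwise contradictory formulas $\psi_y\in y$ for $y\in B_r(x)$. Substituting $\psi_y$ for $p_y$ in $\chi$ gives a formula true at $x$. So $\neg\chi$ is not a theorem, and since it has depth $r$, it is not valid. Let $\chi$ hold at a state $g$ of a model on a frame $G$. Sending each $h\in B_r(g)$ to the unique $y$ with $h\models p_y$ gives a chart.\qed
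\end{proof}

We now study thin complexes. The first lemma is a combinatorial diameter bound of Bonnet--Myers type (cf.\ \cite{Stone}).

\begin{lemma}[diameter]\label{lem:diam}
A connected thin complex in which every edge lies in at least two triangles has vertex degrees at most $5$ and diameter at most $3$.
\end{lemma}
\begin{proof}
A nonempty link is a simple graph with at most five arcs and minimum degree at least two. So it is a cycle of length $3$, $4$ or $5$, or $K_4$ minus an arc. Each of these graphs has at most five nodes and diameter at most two, and satisfies the following.
\begin{itemize}
\item[($*$)] If $ab$ is an arc and the node $c$ is neither equal nor adjacent to $a$ or $b$, then every neighbor of $c$ is adjacent to $a$ or $b$.
\end{itemize}
(The hypothesis of ($*$) can only hold in the $5$-cycle.)

Fix a vertex $v$ and call the distance from $v$ the \emph{level}. Let $x$ have level $2$, and take edges $xy$ and $yv$. These are nonadjacent nodes of $\lk(y)$, so they have a common neighbor $yy'$. Then $y'$ has level $1$ and there is a triangle $xyy'$. Thus $\lk(x)$ has an arc whose two nodes lead to level $1$. Nodes adjacent to these lead to level at most $2$. By ($*$), every triangle on an edge from $x$ to level $3$ has its third vertex at level $2$.

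Consequently, if $z$ has level $3$, the set of nodes of $\lk(z)$ that lead to level $2$ is nonempty and closed under adjacency. It is therefore all of $\lk(z)$, and there is no level $4$.\qed
\end{proof}

For a complex $X$, let $X_0$ be its set of triangles. Let $X_{t+1}$ consist of the triangles in $X_t$ each of whose sides lies in at least two triangles of $X_t$.

\begin{lemma}[peeling]\label{lem:peel}
There is a constant $c$ such that $X_c=X_{c+1}$ for every thin complex $X$.
\end{lemma}
\begin{proof}
We may discard edges that lie in no triangle, so that all degrees are at most $10$. Suppose that for every $t$ there is a thin complex $X^t$ with a triangle $\tau_t\in X^t_t\setminus X^t_{t+1}$. There are finitely many rooted balls of each radius. K\"onig's lemma therefore gives a thin complex $X$ with a triangle $\tau$, such that each ball around $\tau$ is isomorphic to the corresponding ball around $\tau_t$ for infinitely many $t$.

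Whether a triangle belongs to $X_s$ depends only on a ball of radius $s+1$ around it. So $\tau$ belongs to $X_\infty=\bigcap_sX_s$. By local finiteness, every side of a triangle in $X_\infty$ lies in two triangles of $X_\infty$. By Lemma~\ref{lem:diam}, the component of $\tau$ in the subcomplex formed by these triangles is finite. It thus has a copy in some $X^t$ that contains $\tau_t$. No triangle of this copy is ever removed, a contradiction.\qed
\end{proof}

\begin{definition}[treelike graphs, critical discs]
A graph is \emph{$b$-treelike} if its vertices can be mapped into a tree of degree at most $b$, with fibers of size at most $b$, so that adjacent vertices have images at distance at most $b$. We apply this term to complexes and to frames.

A \emph{critical disc} in a complex $X$ is a diagram $\delta:D\to X$ such that $D$ is a disc bounded by two edges, these edges are mapped onto a bigon, every interior edge of $D$ has an interior endpoint, and triangles that share an edge have different images.
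\end{definition}

\begin{lemma}[treelikeness]\label{lem:tree}
For every $d$ there is a $b$ such that the following hold for every thin complex $X$ with degrees at most $d$, where $\widetilde X$ is its universal cover.
\begin{enumerate}
\item Every component of $\widetilde X$ is $b$-treelike.
\item If $\widetilde X$ is not simplicial, then $X$ has a critical disc with at most $b$ triangles.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be a component of $\widetilde X$. For $t=0,\dots,c-1$ in turn, remove every triangle of $Z_t\setminus Z_{t+1}$, together with one of its sides that lies in no other triangle of $Z_t$. Its other two sides survive this round, and each round is a deformation retraction. We obtain a simply connected subcomplex $Y$ that has all the vertices of $Z$ and has $Z_c$ as its set of triangles. Every edge of $Z$ can be moved, across fewer than $2^c$ triangles, to a path in $Y$ of length at most $2^c$.

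By Lemmas~\ref{lem:diam} and \ref{lem:peel}, the components of the subcomplex formed by $Z_c$ have bounded size. Contract each of them to a vertex. This turns $Y$ into a graph $T$ of bounded degree. Since the contracted sets are connected, $\pi_1(Y)$ maps onto $\pi_1(T)$. So $T$ is a tree, which proves (1).

For (2), some $Z$ contains a bigon. Move it to a closed path in $Y$ of length at most $2^{c+1}$. This path lies in the preimage of a subtree of $T$ of bounded size. That preimage has bounded size, and it is simply connected because it is a retract of $Y$. There are finitely many such complexes and paths up to isomorphism. So the bigon has a diagram with boundedly many triangles, and so does its image, which is a bigon of $X$.

Among all diagrams of all bigons of $X$, choose $D$ with the fewest triangles. Its boundary is a simple closed curve, so it is a disc. An interior edge joining the two boundary vertices would split $D$ into two smaller diagrams. At least one of these would have boundary edges with different images, contradicting minimality. So $D$ is critical.\qed
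\end{proof}

\begin{lemma}[covering]\label{lem:cover}
Let $(n,k)$ be spherical. There are $r$ and $b$ such that every $r$-realizable pseudo frame is covered by a frame whose components are $b$-treelike.
\end{lemma}
\begin{proof}
All complexes below have degrees at most $2\max(n,k)$. Lemma~\ref{lem:tree} thus leaves finitely many discs to consider. We choose $r\geq2$ so large that the monodromy arguments for these discs stay inside an $r$-chart. Let $F$ be $r$-realizable. Every spherical pair falls under one of the following three cases.

\medskip\noindent\emph{Case 1: $k\leq2$, or $k=3$ and $n\leq5$.}
We first show that if $x\neq y$, $xR_Iy$, $xR_Jy$ and $i\in I\cap J$, then $xR_{I\cup J}y$. A chart at $x$ maps an $R_i$-class $C$ onto $R_i(x)$. Since $|C|\leq3$, one of $x,y$ has a unique preimage in $C$. By symmetry, say it is $x$, with preimage $x'$. Let $y'\in C$ be a preimage of $y$. By \eqref{eq:mor}, $y'R_Ix'$ and $y'R_Jx'$. These states belong to a frame, so $y'R_{I\cup J}x'$, and hence $yR_{I\cup J}x$.

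So for $x\neq y$, the maximal indices $I$ with $xR_Iy$ are pairwise disjoint. Let $X$ have the states of $F$ as vertices, and an edge labeled $I$ between $x$ and $y$ for each such maximal $I$. For each three-element $R_i$-class, attach a triangle along the three edges in that class whose labels contain $i$. Triangles with the same three sides are identified.

If triangles coming from agents $i$ and $j$ share the sides $xy$ and $xz$, then $yR_{ij}z$, so they share the third side too. Thus links are simple. A vertex lies in at most $n$ triangles, and in none if $k\leq2$. Hence $X$ is thin.

Suppose that $\widetilde X$ is not simplicial. Take a critical disc $\delta:D\to X$ from Lemma~\ref{lem:tree}, and a chart $(G,g,f)$ at the image of one of its vertices. Let an edge $uv$ of $D$ be mapped to an edge labeled $I$, and let $f(h)=\delta(u)$. This edge lies in a triangle coming from some $i\in I$. So $f$ maps $R_i(h)$ onto a three-element set, and is injective on it. Therefore $R_I(h)$ contains exactly one preimage of $\delta(v)$, to which we transport $h$. Transport around a triangle stays in one class on which $f$ is injective, and so is the identity.

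By monodromy, the two boundary vertices of $D$ lift to states that are related by both $R_I$ and $R_J$, where $I\neq J$ are the labels of the bigon. These states, and hence their images in $F$, are related by $R_{I\cup J}$. This contradicts the maximality of the labels.

So $\widetilde X$ is simplicial. On its vertices, put $xR_Iy$ iff $x=y$ or there is an edge $xy$ whose label includes $I$. For each $i$, the edges whose labels contain $i$ form disjoint single edges and boundaries of triangles, in $X$ and hence in $\widetilde X$. Thus $R_i$ is an equivalence relation with classes of size at most $k$. As there are no bigons, $R_I=\bigcap_{i\in I}R_i$. This frame covers $F$, and its components are treelike by Lemma~\ref{lem:tree}.

\medskip\noindent\emph{Case 2: $n\leq2$.}
We use the dual complex of \cite{GLR,GKLR}, which we describe for all $n\leq3$. The complex $X(F)$ has a cell of \emph{type} $I$ and dimension $|I|-1$ for each $R_I$-class. Its face of type $J\subseteq I$ is the $R_J$-class containing it. Every vertex lies in at most $k$ cells of type $A$, and $F$ is a frame iff $X(F)$ is simplicial.

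The universal cover of $X(F)$ is the dual complex of a pseudo frame that covers $F$. The states of this pseudo frame are the pairs $(w,\tau)$ where $\tau$ is a cell above $R_A(w)$. Two states are $R_I$-related iff their cells have the same face of type $I$. Classes project bijectively onto classes. Sending each state to its vertex of one fixed type is at most $k$-to-one, and sends related states to vertices at distance at most two. So by Lemma~\ref{lem:tree}, the conclusion holds for every pseudo frame whose dual complex is thin and has a simplicial universal cover. For $n\leq2$ the dual complex is a graph, and these conditions hold trivially.

\medskip\noindent\emph{Case 3: $n=3$ and $k\leq5$.}
The links of $X=X(F)$ have at most five arcs, have no isolated nodes, and are bipartite by type. They need not be simple, so we will first pass to a branched cover.

\smallskip\noindent\emph{Step 1: links.}
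Let a chart $(G,g,f)$ map a vertex $v'$ of $X(G)$, whose states lie in $B_{r-1}(g)$, to a vertex $v$ of $X$. By \eqref{eq:mor} it induces a type-preserving surjection $\lambda:\lk(v')\to\lk(v)$, which maps the arcs at each node onto the arcs at its image. We claim that if $\lk(v)$ contains a cycle, then one of the following holds.
\begin{itemize}
\item[(a)] $\lk(v)$ is a $4$-cycle with at most one further arc, which lies on no cycle, and $\lambda$ is an isomorphism.
\item[(b)] $\lk(v)$ is the disjoint union of a $2$-cycle and at most one further arc. The map $\lambda$ is a connected double covering over the $2$-cycle, and an isomorphism over the rest.
\end{itemize}

Indeed, let $Z$ be a cycle of $\lk(v)$. Walking around $Z$ forever lifts to an infinite walk without backtracking in $\lk(v')$. As $G$ is a frame, $\lk(v')$ is simple. Being bipartite with at most five arcs, it consists of a $4$-cycle $Z'$ and possibly a fifth arc with an end of degree one. The lifted walk eventually goes around $Z'$, so $\lambda$ restricts to a covering $Z'\to Z$. The image of the fifth arc has an end of degree one, so it is not in $Z$.

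If $Z$ has length $4$, then $\lambda$ is bijective on arcs. Two nodes with the same image then have the same type and a common arc, so they are equal. This gives (a). If $Z$ has length $2$, each of its nodes has a preimage of degree two on $Z'$, and so has degree two itself. Thus the image of the fifth arc does not meet $Z$. This gives (b).

\smallskip\noindent\emph{Step 2: removing $2$-cycles.}
Let $\varepsilon_I$, for $|I|=2$, be a basis of $\Z_2^3$. Consider an edge $e$ of type $I$. The link of either endpoint has at most one cycle. If this cycle passes through the node $e$, it singles out a pair of triangles on $e$. There are at most two such pairs, so we can choose a function $\alpha_e$ from the triangles on $e$ to $\{0,\varepsilon_I\}$ that separates each pair.

Define a complex $X'$ as follows. Its triangles are the triples $(\tau,\gamma,m)$ and its edges are the triples $(e,\gamma,m)$, where $\tau$ and $e$ are triangles and edges of $X$, $\gamma\in\Z_2^3$ and $m\in\N$. If $e$ is a side of $\tau$, then $(e,\gamma+\alpha_e(\tau),m)$ is a side of $(\tau,\gamma,m)$.

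For a vertex $v$ of type $i$, the new edges and triangles above $\lk(v)$ form a covering graph of $\lk(v)$. Going around a $4$-cycle changes $\gamma$ by $0$. Going around a $2$-cycle changes it by $\eta_i=\sum_{j\neq i}\varepsilon_{ij}\neq0$. So the preimage of each component $K$ of $\lk(v)$ has components $K_0,K_1,\dots$, which are $4$-cycles if $K$ is a $2$-cycle, and copies of $K$ otherwise. The vertices of $X'$ are the pairs $(v,s)$ with $s\in\N$, where the link of $(v,s)$ is the union of the graphs $K_s$ over all $K$. Then $X'$ is thin.

Let $F'$ have the states $(w,\gamma,m)$ for $w\in F$. Relate two of them by $R_I$ iff their triangles $(R_A(w),\gamma,m)$ have the same face of type $I$. The class of $(v,s)$ has as many states as the class $v$, except that in case (b) the states in the $2$-cycle are doubled. In that case it still has no more states than the class $v'$ in the chart. So $F'$ is a pseudo frame. It covers $F$, and $X(F')=X'$.

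The two edges of a bigon of $X'$ have different images in $X$. For if distinct edges $(e,\gamma,m)$ and $(e,\gamma',m')$ have the same endpoint of type $i$, then $\gamma+\gamma'=\eta_i$, and the three elements $\eta_i$ are distinct.

\smallskip\noindent\emph{Step 3: lifting discs.}
By the argument of Case 2, it remains to show that the universal cover of $X'$ is simplicial. Otherwise take a critical disc $\delta:D\to X'$ from Lemma~\ref{lem:tree}. We lift the composite map $D\to X$ to $X(G)$, where $G$ comes from a chart at a state in the image of a triangle of $D$.

Let $z$ be an interior vertex of $D$, with image $v$ in $X$. The triangles around $z$ give a closed walk without backtracking in $\lk(\delta(z))$. So this link contains a cycle, and so does $\lk(v)$. By Step 1, at any vertex $v'$ above $v$ the map $\lambda$ is a covering of graphs.

Every interior edge of $D$ has such an endpoint $z$. A lift of one triangle on that edge therefore determines a unique lift of the other triangle that agrees with it on the edge. This transport is the identity around $z$. In case (a) this is clear. In case (b) the walk in $\lk(v)$ has a closed lift in $X'$, so it winds around the $2$-cycle an even number of times, and its lifts to $\lk(v')$ are closed too.

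Apply monodromy to the simply connected complex that has a vertex for each triangle of $D$, an edge for each interior edge, and a face for each interior vertex. We obtain lifts of all triangles that agree on common edges. They agree on vertices too, since the links of $D$ are connected. The two boundary edges have different images in $X$, so they lift to a bigon of $X(G)$. This is impossible, because $G$ is a frame.\qed
\end{proof}

\begin{theorem}[strong completeness]\label{thm:fin}
If $(n,k)$ is spherical, there is a finite $\Gamma$ such that $\axd\oplus\Gamma$ is sound and strongly complete with respect to frames. In particular, \Ld\ is finitely axiomatizable.
\end{theorem}
\begin{proof}
Take $r$ from Lemma~\ref{lem:cover} and $\Gamma=\Gamma_r$ from Lemma~\ref{lem:can}. Soundness is clear. A consistent set is satisfied in the canonical model. Its pseudo frame is covered by a frame, to which we pull back the valuation.\qed
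\end{proof}

We turn to the other pairs. If $(n,k)$ is not spherical, then $n\geq n_0$ and $k\geq k_0$ for some $(n_0,k_0)\in\{(3,6),(4,4),(6,3)\}$.

\begin{definition}[tessellations]
A \emph{tessellation} is a decomposition of a surface into polygonal faces with at most $k$ vertices each. The faces are colored by agents, so that faces with a common vertex have different colors. For each of the three pairs $(n_0,k_0)$, the tessellation $P$ of the plane has vertex set $\Z^2$ and the following faces.
\begin{itemize}
\item For $(3,6)$: the bricks $\{x,x+1,x+2\}\times\{y,y+1\}$ with $x\equiv y\pmod 2$, of color $x\bmod3$.
\item For $(4,4)$: the squares $\{x,x+1\}\times\{y,y+1\}$, of color $(x\bmod2,\,y\bmod2)$.
\item For $(6,3)$: the triangles $\{(x,y),(x+1,y),(x,y+1)\}$, of color $(2x\bmod3,\,y\bmod2)$, and $\{(x+1,y),(x,y+1),(x+1,y+1)\}$, of color $((2x+1)\bmod3,\,y\bmod2)$.
\end{itemize}
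\end{definition}

In $P$, every face has $k_0$ vertices, and every vertex lies in exactly one face of each of the $n_0$ colors. The coloring is invariant under translation by $(k_0,0)$, $(6,0)$ and $(0,6)$.

Let $M$ be a tessellation. Suppose that each vertex $v$ is given a variable $p_v$ and each face $C$ a set $Q_C$ of exactly $k$ variables, so that $v\mapsto p_v$ maps the vertices of $C$ injectively into $Q_C$. Suppose also that finitely many variables are used in all. Let $\theta_M$ be the conjunction of the following formulas:
\begin{itemize}
\item $\neg(p\wedge q)$, for distinct variables $p,q$ in use;
\item $p_v\ra\Diamond_iq$, whenever $v$ lies on a face $C$ of color $i$ and $q\in Q_C$;
\item $p_u\ra\Diamond_Ip_v$, for each edge $uv$ in either direction, where $I$ is the set of colors of the faces that have this edge as a side.
\end{itemize}

\begin{lemma}[rigidity]\label{lem:rigid}
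Let $M$ tessellate the plane or a closed disc. Suppose that, in some model, $p_{v_0}$ holds at $g$ and $\theta_M$ holds throughout the component of $g$. Then there is a map $f$ from vertices to states such that $f(v_0)=g$, $f(v)\models p_v$ for all $v$, and each face of color $i$ is mapped into an $R_i$-class.
\end{lemma}
\begin{proof}
Let $S_v$ be the set of states of the component that satisfy $p_v$. Let $h\in S_v$, and let $v$ lie on a face $C$ of color $i$. The $k$ variables in $Q_C$ are mutually exclusive, and each holds somewhere in $R_i(h)$. So each holds at exactly one state of $R_i(h)$. For an edge $uv$ with color set $I$, the relation $R_I$ is therefore a bijection between $S_u$ and $S_v$. Transport around a face of color $i$ stays in one $R_i$-class, so it is the identity. Now apply monodromy.\qed
\end{proof}

\begin{theorem}[no finite axiomatization]\label{thm:nfa}
If $(n,k)$ is not spherical, then no set of formulas of bounded modal depth axiomatizes \Ld.
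\end{theorem}
\begin{proof}
Given $m$, we construct a pseudo frame that validates all members of \Ld\ of depth at most $m$, but not all of \Ld. This suffices, since validity on a pseudo frame is preserved by substitution and by the rules of \axd.

\smallskip\noindent\emph{Long spheres.}
Take the part of $P$ between rows $0$ and $\ell$, for a large $\ell$, modulo translation by $(k_0,0)$. This is a tube. For $(4,4)$ and $(6,3)$, close each end with one face, whose color does not occur in the adjacent ring of faces. For $(3,6)$, contract each boundary circle to a point, which turns the three adjacent bricks into quadrilaterals of three different colors. In each case we obtain a tessellation of the sphere. It has no bigons, and two faces with more than one common vertex meet exactly in a common side.

Add new states to each face until it has $k$ elements. Let $S$ be the frame whose $R_i$-classes are the enlarged faces of color $i$, all other classes being singletons. For $|I|\geq2$, the only nontrivial $R_I$-classes are the pairs $\{x,y\}$ where $xy$ is an edge and $I$ consists of the colors of its two faces. Splitting this class for an edge $e$ gives a pseudo frame $S_e$. Doing so for two edges $e\neq e'$ gives a pseudo frame $S_{e,e'}$.

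\smallskip\noindent\emph{The pseudo frame $S_{e,e'}$ validates \Ld.}
Choose a shortest sequence $e=e_0,C_1,e_1,\dots,C_s,e_s=e'$ in which $e_{t-1}$ and $e_t$ are sides of the face $C_t$. Its edges and faces are distinct, and it contains only one of the two faces at $e$ and only one of those at $e'$. Deleting $e_{t-1}$ and $e_t$ cuts the boundary of $C_t$ into two paths. For each $R_i$-class $C$, define $\beta_C:C\to\Z_2$ as follows. If $C$ is the enlarged face $C_t$, let $\beta_C$ be the indicator function of one of these paths. Otherwise let $\beta_C=0$. For an edge $xy$ with faces $C$ and $C'$, the equation
\[\beta_C(x)+\beta_C(y)=\beta_{C'}(x)+\beta_{C'}(y)\]
holds iff the edge is neither $e$ nor $e'$.

Consider the frame on $S\times\Z_2$ whose $R_i$-classes are the sets $\{(w,\gamma+\beta_C(w))\mid w\in C\}$, where $C$ is an $R_i$-class of $S$ and $\gamma\in\Z_2$. An edge lifts to pairs related by both of its colors iff the displayed equation holds. So this frame covers $S_{e,e'}$.

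Now choose $\ell$, $e$ and $e'$ so that the two edges are at distance greater than $2m$. Every ball of radius $m$ misses one of them. On that ball, $S_e$ agrees with $S$ or with $S_{e,e'}$. Hence $S_e$ validates all members of \Ld\ of depth at most $m$.

\smallskip\noindent\emph{The pseudo frame $S_e$ does not validate \Ld.}
Let $e=xy$ lie between faces of colors $i$ and $j$. Cutting the sphere open along $e$ gives a tessellation $M$ of a disc, with the same vertices and faces. Take a variable $p_w$ for each state $w$ of $S$, and let $Q_C$ consist of the variables of the enlarged face $C$. By Lemma~\ref{lem:rigid}, $p_x$ and the formulas $\Ev^N\theta_M$, $N\in\N$, together entail $\Diamond_{ij}p_y$ over frames. Frames form an elementary class, so by compactness
\[p_x\wedge\Ev^N\theta_M\ra\Diamond_{ij}p_y\]
is valid for some $N$. In $S_e$, make each $p_w$ true at $w$ only. Then $\theta_M$ holds everywhere, but $\Diamond_{ij}p_y$ fails at $x$.\qed
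\end{proof}

\section{Logics over \langcd}
\label{sec:cd}

Coverings preserve the \langcd-formulas too, so Lemmas~\ref{lem:cover} and \ref{lem:rigid} remain useful for the larger language.

\begin{theorem}[decidability]\label{thm:dec}
For each fixed spherical pair $(n,k)$, the logic \Lcd\ is decidable in exponential time.
\end{theorem}
\begin{proof}
Every frame is $r$-realizable. So by Lemma~\ref{lem:cover}, a satisfiable formula $\phi$ has a $b$-treelike model, where $b$ depends only on $n$ and $k$. Such a model can be written on the full $b$-ary tree. Its states are pairs $(t,j)$ of a node $t$ and a number $j\leq b$, and we may assume that $\phi$ holds at a state of the root. The label of $t$ records which pairs $(t,j)$ are states and which variables of $\phi$ they satisfy. It also lists their $R_i$-neighbors, addressed by shortest paths from $t$, which have at most $b$ moves.

That a labeling describes a frame is a local condition, checked by a tree automaton whose number of states does not depend on $\phi$. A two-way alternating parity automaton with $O(|\phi|)$ states evaluates $\phi$. It moves to the listed neighbors for $\Int_I$, and it treats $\Union_I\psi$ as the greatest fixed point of $q\mapsto\bigwedge_{i\in I}\Box_i(\psi\wedge q)$. Nonemptiness of two-way alternating parity tree automata is decidable in time exponential in a polynomial in the number of states, and polynomial in the size of the alphabet \cite{Vardi}.\qed
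\end{proof}

For the lower bounds it is enough to consider the three minimal pairs.

\begin{lemma}[padding]\label{lem:pad}
If $n\geq n_0$ and $k\geq k_0$, then satisfiability for $(n_0,k_0)$ many-one reduces to satisfiability for $(n,k)$.
\end{lemma}
\begin{proof}
Agents that do not occur in a formula can be deleted or given the identity relation, so assume $n=n_0$. Take fresh variables $o$ and $q_{i,j}$, for $i\in A$ and $1\leq j<k$. Let $\rho$ say that these variables are mutually exclusive, and that, for all $i$,
\begin{align*}
o&\ra\Box_i\Big(o\vee\bigvee_{j<k}q_{i,j}\Big)\wedge\bigwedge_{j\leq k-k_0}\Diamond_iq_{i,j},\\
q_{i,j}&\ra\Diamond_{i'}q_{i',j'}\qquad\text{for all }i'\neq i\text{ and all }j,j'<k.
\end{align*}
Map $\phi$ to $o\wedge\Union_A\rho\wedge\phi^o$, where $\phi^o$ is $\phi$ with every box relativized to $o$.

Suppose that $\rho$ holds throughout a component. Its $o$-states form a frame for $(n,k_0)$. We claim that a shortest $\bigcup_{i\in I}R_i$-path between two $o$-states contains only $o$-states. Otherwise the first other state is entered by some $R_i$ and satisfies some $q_{i,j}$. The next step uses an agent $i'\neq i$. The $R_{i'}$-class of this state consists of the state itself and $k-1$ states satisfying variables $q_{i',j'}$. So the situation repeats, and the path never returns to $o$. By the claim, $\phi^o$ holds at an $o$-state iff $\phi$ holds there in the submodel of $o$-states.

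Conversely, every model for $(n,k_0)$ is such a submodel. Add $k-k_0$ states to each $R_i$-class, labeled $q_{i,1},\dots,q_{i,k-k_0}$. Then, repeatedly, give each new state labeled $q_{i,j}$ an $R_{i'}$-class with $k-1$ further new states labeled $q_{i',1},\dots,q_{i',k-1}$, for each $i'\neq i$.\qed
\end{proof}

\begin{lemma}[tiling]\label{lem:tile}
Satisfiability is $\Sigma^0_2$-hard for $(n,k)=(3,6)$, and $\Sigma^1_1$-hard for $(4,4)$ and $(6,3)$.
\end{lemma}
\begin{proof}
Regard $P$ as a frame whose classes are its faces. Use $36$ variables $p_v$, one for each residue of $v\in\Z^2$ modulo $6$, and let $Q_C$ consist of the variables of the vertices of $C$. Call a valuation on $P$ \emph{standard} if each $p_v$ holds exactly on its residue class. Then $\theta_P$ holds everywhere under a standard valuation.

The map $f$ of Lemma~\ref{lem:rigid} sends each face \emph{onto} a class, since the face has $k$ vertices with different variables. So $f$ preserves formulas whose only modalities are $\Box_i$ and $\Union_I$. For such a formula $\phi$, it follows that $p_{(0,0)}\wedge\Union_A\theta_P\wedge\phi$ is satisfiable iff $\phi$ holds at $(0,0)$ in $P$ under some standard valuation.

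On $P$, the operator $\Union_A$ is the universal modality. Put
\[\Rt\psi=\bigwedge_v\Big(p_v\ra\Ev(p_{v+(1,0)}\ra\psi)\Big),\]
and define $\Up\psi$ likewise with $(0,1)$. Under a standard valuation, these formulas say that $\psi$ holds at the right and at the upper neighbor. The formula
\[\neg q_1\wedge\Rt q_1\wedge\Union_A\big((q_1\ra\Rt q_1)\wedge(q_1\lra\Up q_1)\big)\]
holds at $(0,0)$ iff $q_1$ defines the half-plane $x\geq1$. Similarly we make $q_2$ define $y\geq1$. That $\psi$ holds along row $1$ is expressed by $\Union_A(\neg q_2\wedge\Up q_2\ra\Up\psi)$. With a variable for each of finitely many Wang tiles, we can now say that the quadrant $x,y\geq1$ is correctly tiled.

We can also say that a tile $t_0$ lies in the corner and that a tile $t_1$ occurs in the bottom row. The usual encoding of a Turing machine gives tiles whose tilings with $t_0$ in the corner represent its infinite runs on tapes consisting of $m\leq\omega$ ones followed by blanks. Let $t_1$ be the blank tile of the initial row. Then the required tiling exists iff the machine diverges on some finite unary input. This problem is $\Sigma^0_2$-complete.

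For $(4,4)$ and $(6,3)$, let $I$ be the set of colors with second coordinate $0$. The components of $\bigcup_{i\in I}R_i$ are the strips $\Z\times\{2j,2j+1\}$. Require a variable $q_3$ to be constant on columns and to agree with $q_1\wedge t_0$ on row $1$. Require $q_4\lra\Rt\Up q_4$ everywhere and $q_4\lra q_1$ on row $1$, so that $q_4$ defines $x\geq y$. Then
\[\Union_A\neg\Union_I\neg(q_3\wedge q_4)\]
holds iff $t_0$ occurs infinitely often in the bottom row of the quadrant. Deciding whether a finite set of tiles admits a tiling of the quadrant with this property is $\Sigma^1_1$-complete \cite{Harel}.\qed
\end{proof}

The strips in this proof have no counterpart for three agents, where any two colors already connect the whole plane. This lowers the complexity.

\begin{lemma}[three agents]\label{lem:three}
For $n=3$ and every $k$, satisfiability is in $\Sigma^0_2$.
\end{lemma}
\begin{proof}
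Fix $\phi$, rewrite each $\Union_i$ as $\Box_i$, and let $\Sigma$ be the set of subformulas. We label states by subsets of $\Sigma$. A \emph{block} for agent $i$ is a labeled frame that is a single $R_i$-class and satisfies two conditions. First, its labels obey the truth clauses for the Boolean connectives and for the $\Int_I$ with $i\in I$. Second, if $i\in I$ and some label contains $\Union_I\psi$, then all labels contain $\psi$ and $\Union_I\psi$. There are finitely many blocks up to isomorphism, and we fix representatives.

Suppose that all classes of a labeled frame are blocks. Suppose also that from each state whose label omits some $\Union_I\psi\in\Sigma$, a $\bigcup_{i\in I}R_i$-path leads to a label that omits $\psi$. Then, by induction on formulas, the labels agree with truth.

Let $R_i^\circ$ be the transitive closure of $\bigcup_{j\neq i}R_{ij}$, and call its classes \emph{ports} for $i$. A \emph{sheet} is a connected labeled frame with $R_i=R_i^\circ$ for all $i$. Replacing every $R_i$ by $R_i^\circ$ leaves the relations $R_{ij}$ unchanged, and decomposes any labeled frame into sheets. Any two two-element subsets of $A$ meet. So a sheet is connected under $\bigcup_{i\in I}R_i$ whenever $|I|\geq2$.

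A \emph{port type} is a representative block for some $i$, with one of its ports for $i$ distinguished. A \emph{profile} is a pair $(T,\mu)$, where $T$ is a nonempty set of labels and $\mu$ maps port types to $\{0,\dots,|\Sigma|+1\}$. A sheet \emph{realizes} $(T,\mu)$ if all labels in $T$ occur in it, and its ports can be assigned types (with isomorphisms onto the distinguished ports) so that each type $t$ is used at least $\mu(t)$ times, and is not used if $\mu(t)=0$.

Realizability is a $\Sigma^0_2$ condition. Indeed, guess the radius of a ball that contains the required labels and ports. Since classes are bounded, what remains, apart from connectedness, is the satisfiability of a first-order sentence. Connectedness is obtained by passing to the component of the ball.

A \emph{plan} is a bipartite tree whose nodes carry blocks and profiles. A block for $i$ has one edge for each of its ports for $i$, which gives every edge a port type. A profile $(T,\mu)$ has exactly $\mu(t)$ edges of type $t$. We require that $\phi$ belongs to a label in some profile. We also require that whenever a label in a profile omits some $\Union_I\psi\in\Sigma$, a path through blocks for agents in $I$ leads to a profile with a label that omits $\psi$. Plans have bounded degree, and these conditions are monadic second-order. By Rabin's theorem \cite{Rabin}, it is decidable whether there is a plan that uses only profiles from a given set. So it suffices to show that $\phi$ is satisfiable iff some plan uses only realizable profiles.

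Take a model of $\phi$, labeled by truth, and identify each class with a representative block. Give each sheet the profile consisting of its set of labels and its numbers of ports of each type, truncated at $|\Sigma|+1$. Suppose that $\Union_I\psi\in\Sigma$ fails on a sheet while $\psi$ holds throughout it. Then choose a shortest sequence of sheets that leads, through classes of agents in $I$, to a failure of $\psi$, and mark the port by which it leaves the first sheet. Now unravel the incidence multigraph of sheets and classes, starting from a sheet where $\phi$ is satisfied. At each copy of a sheet, keep exactly $\mu(t)$ ports of each type $t$, including the port of entry and the marked ports. The result is a plan, since following marked ports decreases the distance to a failure of $\psi$.

Conversely, take a plan with realizable profiles. For each profile node, choose a realizing sheet and a type-preserving surjection from its ports onto the edges at that node. Start with a copy of one of these sheets. For each port of a copy that has not yet been treated, follow its edge to a block, say for $i$. Add fresh copies of the sheets at the other neighbors of that block, choose in each a port mapped to the connecting edge, and merge all these ports into one $R_i$-class. Continue until all ports are treated. Since the sheets are glued along a tree, no $R_{ij}$ gains new pairs. So each merged class is isomorphic to its block. Every path of the plan lifts to this frame, and sheets are connected under any two agents. Hence the labels agree with truth, and $\phi$ is satisfied.\qed
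\end{proof}

\begin{theorem}[no recursive axiomatization]\label{thm:und}
Suppose that $(n,k)$ is not spherical. Then \Lcd\ is $\Pi^0_2$-complete if $n=3$, and $\Pi^1_1$-complete if $n\geq4$. In particular, it is not recursively enumerable.
\end{theorem}
\begin{proof}
If $n=3$ then $k\geq6$. If $n\geq4$, then $(n,k)$ is componentwise at least $(4,4)$ or $(6,3)$. So hardness follows from Lemmas~\ref{lem:pad} and \ref{lem:tile}. The upper bound for $n=3$ is Lemma~\ref{lem:three}. For every $n$, components of frames are countable, so satisfiability is in $\Sigma^1_1$.\qed
\end{proof}

\section{Discussion}
\label{sec:con}

Together with the known results for S5 \cite{FHMV,WA}, Theorems~\ref{thm:fin}, \ref{thm:nfa}, \ref{thm:dec} and \ref{thm:und} cover every consistent normal extension of S5 and every finite number of agents. They determine when intersection has a finite characterization, and when the logic with both group modalities is decidable. The two questions have the same answer. In particular, a base logic that is canonical, and even tabular, need not have either property. The logics \Ld\ themselves are always decidable, since a formula of depth $r$ can be tested on the finitely many possible balls of radius $r$.

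The lower bounds apply to any extension of the language that can bound the size of classes. For example, with graded modalities one can say that it is common knowledge that each agent considers at most six states possible. So S5 with distributed knowledge, common knowledge and graded individual knowledge is not recursively axiomatizable for three or more agents.

Several questions remain. We have not computed the least radius in Lemma~\ref{lem:cover}, and it would be good to have short explicit axioms for the five Platonic pairs. For spherical pairs we have shown \Lcd\ to be decidable, but have not determined whether it is finitely axiomatizable. Finally, one may give different agents different bounds, or bound the number of alternatives in KD45 instead of S5. In the first case the regular tessellations would be replaced by tessellations with several kinds of polygon, and we do not know whether curvature alone still decides the outcome.

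\end{document}
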